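\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\enc}{\mathrm{ENC}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\wt}{\mathrm{wt}}

\title{$\Theta(\sqrt{\log n})$ Simultaneous Local Encoding, Decoding and Update for Compression of Bernoulli Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the compression of $n$ i.i.d.\ Bernoulli bits at a fixed rate $R<1$ above the entropy, when each codeword symbol depends on at most $e$ source bits and each source bit is recovered from at most $d$ codeword symbols. Vatedka, Chandar and Tchamkerten showed that vanishing block error requires $de=\Omega(\log n)$. Coding blocks separately makes one of $d,e$ logarithmic, and it is natural to ask whether the two localities really multiply.

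We show that they do. For all $d,e$ above a constant, $de=O(\log n)$ is achieved by a nonadaptive binary scheme that also supports updates with $O(\max\{d,e\})$ bitprobes. The optimal common locality for encoding, decoding and update is therefore $\Theta(\sqrt{\log n})$.

If codeword symbols may have a large constant size and updates are not required, we also find the exact constant. The error probability undergoes a sharp transition at $de=\log n/E(R)$, where $E(R)$ is the reliability function of unrestricted block codes.
\end{abstract}

\section{Introduction}
Let $X^n$ have i.i.d.\ Bernoulli($p$) components, where $0<p<1/2$, and fix a rate $R$ with $H(p)<R<1$.\footnote{Logarithms are to base two, $H$ is the binary entropy and $\KL$ the binary divergence. Constants may depend on $p$ and $R$.} A scheme stores a codeword $\enc(X^n)$ of at most $nR$ bits, from which it produces an estimate $\widehat X^n$. Its probability of error is
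\[
P_{\rm err}=\Pr[\widehat X^n\neq X^n].
\]
The codeword is divided into \emph{cells} of $w$ bits. The scheme is \emph{binary} if $w=1$, which is the bitprobe model. We use the three worst-case measures of locality from~\cite{vct}.
\begin{itemize}
\item {\bf Local encodability $e$:} every cell is computed by reading at most $e$ source bits.
\item {\bf Local decodability $d$:} every $\widehat X_i$ is computed by reading at most $d$ cells. There is no separate global decoder.
\item {\bf Update efficiency $u$:} given a position $i$ and a new value, an updater uses at most $u$ cell reads and writes to produce the codeword of the modified message. It does not know the old message.
\end{itemize}
A scheme is \emph{nonadaptive} if the locations that these algorithms access do not depend on the data. A sequence of schemes with updaters is \emph{reliable} if, with probability $1-o(1)$, the message $X^n$ is decoded correctly, and every single update of $X^n$ is performed correctly and is followed by correct decoding.

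Vatedka, Chandar and Tchamkerten~\cite{vct} achieve $d,u=O(\log\log n)$ by following pointers, with a codeword that depends on the history of updates. Their converse passes through two bounds for nonadaptive schemes whose codeword is a function of the message:
\begin{equation}\label{eq:product}
de=\Omega(\log n),\qquad du=\Omega(\log n).
\end{equation}
The second bound assumes that the largest degrees in the encoding and decoding graphs are comparable to the average degrees. This is their assumption (A3).

The products appear because $\widehat X_i$ can depend on as many as $de$ source bits, its \emph{effective neighbourhood}. In~\cite{vct} these bounds are only a step towards a bound for adaptive schemes. We ask whether they are the truth. Can $d$ cells, each of which sees $e$ source bits, protect a bit as well as a block code of length $de$? We show that they can.

\subsection{Prior work}
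Locally decodable source codes were studied by Makhdoumi \emph{et al.}~\cite{makhdoumi}. Mazumdar, Chandar and Wornell~\cite{mcw} approach the entropy with $d=O(1)$, by storing the atypical part of the message in a data structure of Buhrman \emph{et al.}~\cite{bmrv}. Sparse encoders were studied by Montanari and Mossel~\cite{mm} and by Mazumdar and Pal~\cite{mp}. Chandar, Shah and Wornell~\cite{csw} and Vatedka and Tchamkerten~\cite{vt} combine local reads and updates, with guarantees on the average cost. In all earlier near-entropy schemes with vanishing error that we know of, at least one of $d,e$ is $\Omega(\log n)$ in the worst case.

Without locality constraints, the best code of length $N$ has error probability $2^{-N(E(R)+o(1))}$~\cite{ck}, where
\[
E(R)=\KL(q_R\|p),\quad H(q_R)=R,\quad q_R\in(p,1/2).
\]

Several of our tools are classical. Superimposing words on sets with small pairwise intersections goes back to Kautz and Singleton~\cite{ks}. Encoding blocks and then redistributing their symbols along a graph is the method of Alon, Edmonds and Luby~\cite{ael}. Hashes that can be decoded from any long enough prefix are used in rateless source coding~\cite{sf}. The separation into a typical part and a sparse residual follows~\cite{mcw,vct}.

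\section{Contributions}
Two observations put the results in context.

\subsubsection{Separate blocks}
Split the message into blocks of length $O(\log n)$. Applying~\cite{mcw} to each block gives $(d,e)=(O(1),O(\log n))$. Applying a sparse-graph code gives $(O(\log n),O(1))$. These two corners are equally consistent with \eqref{eq:product} and with the much stronger bound $d+e=\Omega(\log n)$.

\subsubsection{Where a product can come from}
A piece of $a$ source bits is atypical with probability $2^{-\Theta(a)}$. Suppose that an atypical piece is protected by an error-correcting code and written to $\Theta(a)$ shared bits, of which any other piece can disturb only one. Losing it then takes $\Theta(a)$ other atypical pieces, which has probability $2^{-\Theta(a^2)}$. Yet $d$ and $e$ are both $O(a)$.

Our first result turns this observation into the entire tradeoff.

\begin{theorem}\label{thm:bits}
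There are constants $c,k_0,K>0$ such that, for all $d,e\geq k_0$ and $n\geq Kde$, some nonadaptive binary scheme of rate at most $R$ has decodability at most $d$, encodability at most $e$, and update efficiency at most $K\max\{d,e\}$. Decoding and all single updates are correct on a set $G$ of messages with
\[
\Pr[X^n\notin G]\leq n\,2^{-cde}.
\]
\end{theorem}

\begin{corollary}\label{cor:region}
For a large enough constant $K'$, any budgets $d,e,u\geq K'$ with
\[
\min\{d,u\}\cdot\min\{e,u\}\geq K'\log n
\]
are met by a reliable nonadaptive binary scheme. Conversely, every reliable binary scheme has $\min\{d,u\}\cdot e=\Omega(\log n)$. In particular, the least possible value of $\max\{d,e,u\}$ is $\Theta(\sqrt{\log n})$.
\end{corollary}

For the nonadaptive schemes considered in~\cite{vct}, assumption (A3) implies $e=O(u)$. In that class the two halves of Corollary~\ref{cor:region} match, so they determine all achievable triples $(d,e,u)$ up to constant factors.

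Our second result removes the loss in the exponent. It is a worst-case statement about sparse sequences.

\begin{theorem}\label{thm:ball}
For every $q\in(0,1/2)$ and $\delta>0$ there are $w_0,k_0$ with the following property. For all $d,e\geq k_0$ there is a length $N\in[(1-\delta)de,de]$ and a nonadaptive scheme of length $N$ with cells of at most $w_0$ bits, rate at most $H(q)+\delta$, decodability at most $d$ and encodability at most $e$, that correctly decodes \emph{every} word of weight at most $qN$.
\end{theorem}

Hamming balls are the optimal sets of messages for a block code to keep. Theorem~\ref{thm:ball} thus says that codes of length $N$ can come arbitrarily close to the optimal error exponent with $d,e=O(\sqrt N)$, or with any other factorization of $N$ into two large factors. The matching converse allows adaptivity and cells of any size.

\begin{theorem}\label{thm:conv}
For every $\delta>0$ there are $k_0,K$ such that the following holds when $de\geq k_0$ and $n\geq Kde$. Let $\pi=2^{-(E(R)+\delta)de}$. Every scheme of rate at most $R$, decodability $d$ and encodability $e$ satisfies
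\[
\max_i\Pr[\widehat X_i\neq X_i]\geq\pi,\qquad
1-P_{\rm err}\leq\exp\Big(-\frac{n\pi}{Kde}\Big).
\]
\end{theorem}

\begin{corollary}\label{cor:threshold}
Fix $\delta\in(0,1)$. If $de\leq(1-\delta)\log n/E(R)$, then $P_{\rm err}\to1$ for all schemes of rate at most $R$. There are constants $w_0,k_0$ such that, if $d,e\geq k_0$ and $de\geq(1+\delta)\log n/E(R)$, then $P_{\rm err}\to0$ for some nonadaptive schemes of rate at most $R$ with cells of at most $w_0$ bits.
\end{corollary}

The cell size $w_0$ depends on $\delta$, and Theorem~\ref{thm:ball} makes no claim about updates. For binary schemes we determine the threshold only up to a constant factor.

\section{Achievability}
Both schemes cut the message into \emph{atoms}, group atoms into \emph{bundles}, and place one bundle at each point of a grid. A bundle has some private storage, and shares further storage with the other bundles on each line through it. Each scheme has two variants. In variant A the encoder looks at whole bundles, which suits large $e$. In variant B the decoder recovers a whole bundle, which suits large $d$.

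\subsection{Two common ingredients}
Let $m\geq2$ and $D\equiv1\pmod{m!}$. The \emph{grid} is $\{0,\dots,m-1\}\times\mathbb Z_D$, and the first coordinate of a point is its \emph{column}. For $k,y\in\mathbb Z_D$, the set $\{(j,y+kj):0\leq j<m\}$ is a \emph{line of direction $k$}. There are $D^2$ lines, and each point lies on one line of each direction. Since $1,\dots,m-1$ are invertible modulo $D$, two distinct points share exactly one line if their columns differ, and none otherwise.

The next lemma is known~\cite{ss,bmrv}. We recall its proof.

\begin{lemma}\label{lem:sparse}
For every $\gamma\in(0,1)$ there are $\eta\in(0,1)$, $\Delta$ and $L_0$ such that, for $L\geq L_0$, the vectors in $\{0,1\}^L$ of weight at most $\eta L$ can be stored in at most $\gamma L$ bits in each of the following ways.
\begin{itemize}
\item[(a)] As a linear syndrome that determines the vector, with each syndrome bit depending on at most $\Delta$ coordinates.
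\item[(b)] So that each coordinate is the majority of a fixed set of at most $\Delta$ stored bits. Each stored bit lies in at most $\Delta$ such sets, and zero is stored as zero.
\end{itemize}
\end{lemma}
\begin{proof}
For suitable constants $\Delta_0$ (a multiple of $4$) and $\eta$, and all large $L$, a standard random construction~\cite{ss,hlw} gives a bipartite graph with the following properties. It has $L$ left vertices of degree $\Delta_0$ and at most $\gamma L/2$ right vertices, and every nonempty left set $S$ with $|S|\leq2\eta L$ has more than $\frac34\Delta_0|S|$ neighbours. Split right vertices to make all degrees at most $\Delta=\lceil2\Delta_0/\gamma\rceil$. This preserves expansion and leaves at most $\gamma L$ right vertices.

Each such $S$ has a neighbour adjacent to only one of its elements. The parities at the right vertices therefore give (a).

For (b), let $S\neq\emptyset$ be the support. Start with $S'=S$, and repeatedly add a vertex that has at least $\Delta_0/2$ neighbours in the neighbourhood of $S'$. If $|S'|$ reached $2|S|$, then $S'$ would have at most $\frac34\Delta_0|S'|$ neighbours, so the process stops earlier. By Hall's theorem, the vertices of $S'$ can be assigned disjoint sets of $\frac34\Delta_0$ of their neighbours. Store ones on the sets assigned to $S$, and zeros elsewhere. Every left vertex then sees the correct majority.
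\end{proof}

\subsection{Proof of Theorem~\ref{thm:bits}}
Choose $q\in(p,1/2)$ and $\gamma>0$ with $H(q)+4\gamma\leq R$. Take $\eta,\Delta,L_0$ from Lemma~\ref{lem:sparse}, and put $m=\lceil3/\gamma\rceil$ and $\theta=1/20$.

Let $a$ exceed a large enough constant, let $T\geq1$, and choose $D\in[2a,3a]$ with $D\equiv1\pmod{m!}$. The Gilbert--Varshamov bound gives a linear encoder $\phi:\{0,1\}^a\to\{0,1\}^D$ of minimum distance greater than $2\theta D$. We index its output by $\mathbb Z_D$.

An atom has $a$ bits and a bundle has $T$ atoms, so one grid holds a block of $N=mDTa$ bits. For $\tau\in[T]$, \emph{layer $\tau$} consists of the $\tau$th atoms of all bundles.

An atom is \emph{heavy} if its weight exceeds $qa$. Its \emph{residual} is the atom itself if it is heavy, and $0^a$ otherwise. A bundle is \emph{crowded} if it has more than $\eta T$ heavy atoms. The \emph{signal} of an atom is its residual, except that in variant A all signals of an uncrowded bundle are zero. Variant B requires $T\geq L_0$.

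\subsubsection{Encoding}
The codeword of a block has three components.
\begin{itemize}
\item \emph{Atom records.} For each atom, store a bit indicating whether it is heavy. Store also its index among the strings of weight at most $qa$, with index zero for heavy atoms and for $0^a$. In variant A, add a bit indicating whether its bundle is crowded. This takes at most $a(H(q)+\gamma)$ bits per atom.
\item \emph{Shared bits.} For each layer and each line, of direction $k$ say, store the XOR of the $k$th bits of $\phi(\text{signal})$ over the $m$ atoms of that layer on that line. This takes $D^2T\leq\gamma N$ bits.
\item \emph{Bundle records.} In variant A, store the concatenated residuals of each uncrowded bundle by Lemma~\ref{lem:sparse}(b), and store zeros for a crowded bundle. In variant B, view a bundle as $a$ vectors of length $T$, one for each position within an atom, and store their syndromes from Lemma~\ref{lem:sparse}(a). This takes at most $\gamma N$ bits.
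\end{itemize}
The encodability is at most $maT$ in variant A and at most $ma$ in variant B.

\subsubsection{Local decoding}
Call the block \emph{good} if it has at most $\eta\theta DT$ heavy atoms.

Consider the $D$ shared bits of an atom's layer on the lines through its point. They equal $\phi$ of its signal plus an error vector, and every other nonzero signal in the layer contributes at most one error. The signal is therefore recovered whenever the layer has at most $\theta D$ nonzero signals.

In variant A, the decoder reads the atom record, these $D$ shared bits, and at most $\Delta$ bits of the bundle record. If the atom is not heavy, its index gives the answer. If it is heavy and the bundle is uncrowded, the bundle record gives the answer. Otherwise the atom equals its signal. A good block has at most $\theta D$ crowded bundles, so the signal is recovered. The cost is $O(a)$ probes.

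In variant B, the decoder estimates all $T$ atoms of the bundle from their records and signals. In a good block, at most $\eta T$ layers contain more than $\theta D$ heavy atoms, so at most $\eta T$ of these estimates are wrong. The syndromes then correct all $a$ vectors. The cost is $O(aT)$ probes.

\subsubsection{Local update}
The updater reads all records of the bundle containing $i$, and the $DT$ shared bits on the lines through it. If the block is good, this recovers the whole bundle. The updater computes the new records and signals, rewrites the records, and XORs the changes in the encoded signals into the shared bits. No other bit of the codeword depends on this bundle. The result is thus exactly the codeword of the new message, at a cost of $O(aT)$ accesses to fixed locations.

\subsubsection{Error probability and parameters}
Atoms are independently heavy with probability at most $2^{-a\KL(q\|p)}$. A block therefore fails to be good with probability at most
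\[
2^{mDT}\,2^{-a\KL(q\|p)\eta\theta DT}=2^{-\Omega(a^2T)},
\]
since $a$ exceeds a large constant.

For some constant $K_1$, the pair (decodability, encodability) is bounded by $(K_1a,K_1aT)$ in variant A and by $(K_1aT,K_1a)$ in variant B. Given $d,e$, put
\[
a=\lfloor\min\{d,e\}/K_1\rfloor,\qquad T=\lfloor\max\{d,e\}/(K_1a)\rfloor .
\]
Use variant A if $e\geq d$, and variant B if $d>e$ and $T\geq L_0$. In the remaining case $d=\Theta(e)$, and we use variant A with $T$ reset to $1$. In every case $a^2T=\Theta(de)$ and $aT=O(\max\{d,e\})$.

Split the message into blocks of length $N$ and store the remainder uncompressed. For $n\geq Kde$ the remainder costs at most $\gamma n$ bits, so the rate is at most $R$. Let $G$ be the set of messages whose blocks are all good. A union bound completes the proof. \hfill$\square$

\smallskip\noindent\emph{Remark:} As long as the message stays in $G$, the codeword does not depend on the history of updates. The set $G$ is closed under changing ones to zeros, so the updater alone can build the codeword of any $x\in G$ from the all-zero codeword. Moreover, the shared bits are a constant fraction of the codeword, and their degrees in the encoding and decoding graphs above are of the largest order. The scheme therefore meets the assumptions of~\cite{vct} on $G$, and both bounds in \eqref{eq:product} are tight under those assumptions.

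\subsection{Balanced partitions and prefix hashing}
The scheme above loses a constant factor in the exponent, because a shared bit is spoiled by a single heavy atom and an undisturbed bit offers nothing in return. In the second scheme, a shared cell divides its space among its users in proportion to their needs. Lightly loaded cells then compensate for overloaded ones, and only the average load matters. We need two more lemmas.

\begin{lemma}\label{lem:part}
Let $\xi>0$, $r\geq\xi^{-2}$, $D\geq32\xi^{-2}$ and $T\geq1$. There are $D$ partitions of $[rT]$, each into $T$ parts of size $r$, such that for every $f:[rT]\to[0,1]$,
\[
\frac1{DT}\sum_P|f(P)-\bar f|\leq\xi .
\]
Here $P$ ranges over all $DT$ parts, $f(P)$ is the mean of $f$ on $P$, and $\bar f$ is its mean on $[rT]$.
\end{lemma}
\begin{proof}
By convexity it suffices to treat $\{0,1\}$-valued $f$. Generate the partitions from independent uniform permutations. The left side has expectation at most $1/(2\sqrt r)\leq\xi/2$, and a transposition changes it by at most $2/(rDT)$. Expose the $rDT$ entries of the permutations one at a time. By Azuma's inequality, the bound fails with probability at most $\exp(-\xi^2rDT/32)\leq\exp(-rT)$. There are only $2^{rT}$ functions $f$.
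\end{proof}

Fix $q\in(0,1/2)$, and put $h_0=\log\frac1{1-q}$ and $h_1=\log\frac1q$. Define the \emph{load} of a binary string $z$ of length $|z|$ by
\[
h(z)=h_0+(h_1-h_0)\,\wt(z)/|z|\ \in[h_0,h_1].
\]
The load of a concatenation of equally long strings is their mean load. Also, $\wt(z)\leq q|z|$ if and only if $h(z)\leq H(q)$. The string $z$ has probability $2^{-|z|h(z)}$ under Bernoulli($q$), so at most $2^{|z|h(z)}$ strings share its length and weight.

\begin{lemma}\label{lem:hash}
Consider strings made of $g$ atoms of $a$ bits. Let $P_1,\dots,P_J\subseteq[g]$ be such that every set of more than $\eta g$ atoms meets all but at most $J'$ of the $P_j$. For every $W$ there are maps $f_j$ to $\{0,1\}^W$, with $f_j$ depending only on the atoms in $P_j$, that have the following property. Suppose that a string $y$ and integers $t_j\in[0,W]$ satisfy
\begin{multline}\label{eq:need}
\sum_jt_j\geq ga\,h(y)+J'W+J\log(W+1)\\
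+g\log(2a+2)+1 .
\end{multline}
If $y'$ has the same atom weights as $y$, and $f_j(y')$ agrees with $f_j(y)$ in the first $t_j$ bits for every $j$, then $y'$ differs from $y$ in at most $\eta g$ atoms.
\end{lemma}
\begin{proof}
Replace each atom $z$ by its index within its weight class, written in the first $\lceil\log\binom a{\wt(z)}\rceil$ of $a$ coordinates and padded with zeros. Let $f_j$ apply an independent uniform binary matrix with $W$ rows to the indices of the atoms in $P_j$.

Fix the vector of atom weights, which determines $h(y)$, and fix lengths satisfying \eqref{eq:need}. The difference of two index vectors with these weights lies in a coordinate subspace of dimension at most $ga\,h(y)+g$. A difference that is nonzero on more than $\eta g$ atoms gives zero on all the prefixes with probability at most $2^{-(\sum_jt_j-J'W)}$. Sum over differences, over the at most $(a+1)^g$ weight vectors, and over the at most $(W+1)^J$ choices of lengths. By \eqref{eq:need}, the total is at most $1/2$.
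\end{proof}

\subsection{Proof of Theorem~\ref{thm:ball}}
\subsubsection{Layout}
Let $\gamma\in(0,1/3)$ be small and put $\rho=(1+\gamma)^3H(q)$. Take $\eta,\Delta,L_0$ from Lemma~\ref{lem:sparse}. Choose an integer $m\geq h_1/(\gamma H(q))$, and then $\xi>0$ such that
\begin{equation}\label{eq:xi}
\frac{\xi h_1}{\gamma h_0}\leq\eta,\qquad
\frac{2\xi\rho h_1}{\eta h_0}\leq\gamma h_0 .
\end{equation}
Put $r=\lceil\xi^{-2}\rceil$. Next let $\sigma$ be any sufficiently large integer, and put
\[
s=mr\sigma,\quad w=\lfloor(\rho+\gamma)s\rfloor,\quad W=\lfloor r\sigma\rho h_1/h_0\rfloor .
\]
Finally, let $D\equiv1\pmod{m!}$ be large in terms of all these constants, and let $T\geq1$ be arbitrary.

An atom now has $a=\sigma D$ bits. A bundle has $rT$ atoms, or $L=r\sigma DT$ bits. The grid holds $N=sD^2T$ bits. Assign one of the $D$ partitions from Lemma~\ref{lem:part} to each direction.

For each line and each $\tau\in[T]$ there is one \emph{shared cell}. If the line has direction $k$, this cell serves the $\tau$th part of partition $k$ in each of the $m$ bundles on the line. It holds at most $mr$ hash prefixes, of total length at most $\rho s$, and a header listing their lengths. Each length will be at most $W$. Since $\log(W+1)=O(\log\sigma)$, all of this fits in $w$ bits for large $\sigma$. The shared cells occupy at most $(\rho+\gamma)N$ bits.

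Each atom has private cells holding its weight and one flag bit. Each bundle has private cells holding $\gamma L$ bits, specified below. For large $D$, the private cells occupy at most $3\gamma L$ bits per bundle, including rounding to whole cells. The rate is thus at most $\rho+4\gamma$.

Let the message $x$ have weight at most $qN$, and fix a bundle $B$. Let $\ell_k$ be the mean load of the $m$ bundles on the line of direction $k$ through $B$. These $D$ lines cover every point in the other columns exactly once. Hence
\begin{equation}\label{eq:lines}
\frac1D\sum_k\ell_k\leq h(x)+\frac{h_1}m\leq(1+\gamma)H(q).
\end{equation}
Lemma~\ref{lem:part}, applied to the atom loads divided by $h_1$, gives
\begin{equation}\label{eq:parts}
\frac1{DT}\sum_P|h(P)-h(B)|\leq\xi h_1,
\end{equation}
where $P$ ranges over the parts of $B$.

\subsubsection{Variant A}
Apply Lemma~\ref{lem:hash} with $g=1$, $J=D$ and $J'=0$. This gives $D$ hashes of a single atom, one for each direction. Let $z$ be an atom of $B$, and let $P_k$ be the part containing it in direction $k$. The cell serving $P_k$ stores the first
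\[
t_k=\Big\lfloor\sigma\rho\,\frac{h(z)}{h(P_k)}\,\frac{h(B)}{\ell_k}\Big\rfloor
\]
bits of the $k$th hash of $z$. Summing over the $r$ atoms of a part gives at most $r\sigma\rho\,h(B)/\ell_k$, so $t_k\leq W$. Summing further over the $m$ bundles gives at most $\rho s$, as required.

Call $z$ \emph{exceptional} if $\frac1D\sum_kh(P_k)>(1+\gamma)h(B)$, and record this in its flag. By \eqref{eq:parts} and Markov's inequality, the fraction of exceptional atoms in $B$ is at most $\xi h_1/(\gamma h_0)\leq\eta$. The private cells of $B$ store, by Lemma~\ref{lem:sparse}(b), the vector obtained from $B$ by setting all other atoms to zero.

Suppose that $z$ is not exceptional. The function $(v,v')\mapsto1/(vv')$ is convex for positive arguments, so \eqref{eq:lines} gives
\[
\frac1D\sum_k\frac1{h(P_k)\,\ell_k}\geq\frac1{(1+\gamma)^2h(B)H(q)} .
\]
Consequently
\[
\sum_kt_k\geq(1+\gamma)a\,h(z)-D\geq a\,h(z)+(\gamma\sigma h_0-1)D .
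\]
For large $\sigma$, the last term exceeds $D\log(W+1)+\log(2a+2)+1$. Thus \eqref{eq:need} holds. As $\eta<1$, the weight and the prefixes determine $z$.

To recover a bit of $z$, the decoder reads the $D$ shared cells, the private cells of $z$, and at most $\Delta$ private cells of $B$. This is $D+O(\log D)\leq(1+\gamma)D$ cells at fixed locations. Every cell depends on at most $m$ bundles, that is, on at most $sDT$ source bits.

\subsubsection{Variant B}
Apply Lemma~\ref{lem:hash} to a whole bundle, with $g=rT$ and its $J=DT$ parts. Lemma~\ref{lem:part}, applied to the indicator of a set of more than $\eta g$ atoms, shows that we may take $J'=(\xi/\eta)DT$.

For a part $P$ of $B$, let $\lambda_P$ be the mean load of the $m$ parts served by the same cell. That cell stores the first
\[
t_P=\lfloor r\sigma\rho\,h(P)/\lambda_P\rfloor\leq W
\]
bits of the hash of $P$. The $m$ lengths in a cell sum to at most $\rho s$. The private cells of $B$ store its syndrome from Lemma~\ref{lem:sparse}(a).

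The mean of $\lambda_P$ over the $T$ parts of direction $k$ is $\ell_k$. By \eqref{eq:lines}, \eqref{eq:parts} and the convexity of $1/v$,
\[
\frac1{DT}\sum_P\frac{h(P)}{\lambda_P}\geq\frac{h(B)}{(1+\gamma)H(q)}-\frac{\xi h_1}{h_0}.
\]
Therefore
\[
\sum_Pt_P\geq L\Big(h(B)+2\gamma h_0-\frac{\xi\rho h_1}{h_0}\Big)-DT .
\]
Also $J'W\leq L\xi\rho h_1/(\eta h_0)$. By \eqref{eq:xi},
\[
\sum_Pt_P-J'W\geq L\,h(B)+\gamma h_0L-DT .
\]
So \eqref{eq:need} follows once
\[
\frac{1+\log(W+1)}{r\sigma}+\frac{\log(2a+2)}a+\frac1L\leq\gamma h_0,
\]
which holds for large $\sigma$.

Any bundle with the same atom weights and prefixes as $B$ thus differs from it in at most $\eta L$ bits. If it also has the same syndrome, it equals $B$.

The decoder reads the $DT$ shared cells serving $B$ and all private cells of $B$ and its atoms. The latter number at most $3\gamma L/w\leq3\gamma DT/(m\rho)\leq\gamma DT$. A shared cell depends on $m$ parts, that is, on $sD$ source bits. A private cell depends on at most $\max\{a,w\Delta\}\leq sD$ source bits, since flags are not used in this variant.

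\subsubsection{Choice of parameters}
Both variants have $N=sD^2T$. Their (decodability, encodability) pairs are bounded by
\[
\text{A: }\big((1+\gamma)D,\ sDT\big),\qquad \text{B: }\big((1+\gamma)DT,\ sD\big).
\]
Fix a large enough $\sigma_1$, put $\sigma_2=\lceil\gamma^{-2}\rceil\sigma_1$, and let $s_1,s_2$ be the corresponding values of $s$.
\begin{itemize}
\item If $e\geq s_1d/\gamma$, use variant A with $\sigma_1$. Take the largest $D\equiv1\pmod{m!}$ with $(1+\gamma)D\leq d$, and put $T=\lfloor e/(s_1D)\rfloor$.
\item Otherwise use variant B with $\sigma_2$. Take the largest $D\equiv1\pmod{m!}$ with $s_2D\leq e$, and put $T=\lfloor d/((1+\gamma)D)\rfloor$.
\end{itemize}
In both cases, the number rounded down to give $T$ is at least $1/(\gamma(1+\gamma))$. For $d,e\geq k_0$, the integer $D$ is as large as required, and rounding it loses at most a factor $1-\gamma$. Hence $(1-O(\gamma))de\leq N\leq de$. The cell size takes one of two constant values. Choosing $\gamma$ small enough proves the theorem. \hfill$\square$

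\section{Lower bounds on simultaneous locality}
We refine the effective-neighbourhood argument of~\cite{vct} in two ways. The standard change of measure for error exponents~\cite{ck} supplies the constant. Revealing neighbourhoods one at a time removes any need for them to be disjoint or nonadaptive.

\subsection{Proof of Theorem~\ref{thm:conv}}
Choose $q\in(q_R,1/2)$ with $\KL(q\|p)\leq E(R)+\delta/2$. Choose $\beta\in(0,1/2)$ with $(1-\beta)H(q)>R$, and define $\alpha\in(0,1/2)$ by
\[
H(\alpha)=H(q)-R/(1-\beta).
\]
Put $k=de+1$ and $K=4/\beta$.

Fix arbitrary values on a set $F$ of at most $\beta n$ positions. Let $\mathbb P$ and $\mathbb Q$ make the remaining bits i.i.d.\ Bernoulli($p$) and Bernoulli($q$), respectively. The codeword has at most $nR$ bits, so Fano's inequality gives
\[
\sum_{i\notin F}H\big(\mathbb Q[\widehat X_i\neq X_i]\big)\geq(n-|F|)H(q)-nR .
\]
Hence $\mathbb Q[\widehat X_i\neq X_i]\geq\alpha$ for some $i\notin F$.

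Composing the decoder with the encoder gives a decision tree that determines whether $\widehat X_i\neq X_i$ by reading at most $k$ source bits. Pad it so that it reads exactly $k$ distinct bits outside $F$. Its answers are i.i.d.\ under both measures.

By Chebyshev's inequality, with $\mathbb Q$-probability at least $1-\alpha/2$ the answers contain at most $qk+\sqrt{k/(2\alpha)}$ ones. At every such leaf, the ratio of the $\mathbb P$-probability to the $\mathbb Q$-probability is at least $2^{-k\KL(q\|p)-O(\sqrt k)}$. Therefore
\begin{equation}\label{eq:step}
\mathbb P[\widehat X_i\neq X_i]\geq\frac\alpha2\,2^{-k\KL(q\|p)-O(\sqrt k)}\geq\pi
\end{equation}
once $de\geq k_0$. The case $F=\emptyset$ is the first claim.

For the second claim, start with $F=\emptyset$. In each round, choose $i$ as above for the values revealed so far, run its tree, and add the $k$ positions read to $F$. Given the past, the unread bits are still i.i.d.\ Bernoulli($p$). By \eqref{eq:step}, each round therefore exposes an error with conditional probability at least $\pi$. We can run $\lfloor\beta n/k\rfloor\geq n/(Kde)$ rounds, so
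\[
1-P_{\rm err}\leq(1-\pi)^{n/(Kde)}\leq\exp\Big(-\frac{n\pi}{Kde}\Big).
\]
\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:threshold}}
Suppose that $de\leq(1-\delta)\log n/E(R)$. If $de<k_0$, increase $d$ to $k_0$. Apply Theorem~\ref{thm:conv} with $\delta E(R)/2$ in place of $\delta$. Then $n\pi\geq n^{\delta/2}$ for large $n$, and so $P_{\rm err}\to1$.

For achievability, decrease $d$ and $e$ if necessary so that the hypotheses still hold and $de=O(\log n)$. Choose $q\in(p,q_R)$ and $\delta'>0$ with $H(q)+\delta'<R$ and
\[
(1+\delta)(1-\delta')\KL(q\|p)>E(R).
\]
Apply Theorem~\ref{thm:ball}, with parameters $q$ and $\delta'$, to consecutive blocks of length $N$. Store the remainder uncompressed. The rate is at most $R$ for large $n$, and $P_{\rm err}\leq n2^{-N\KL(q\|p)}\to0$. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:region}}
Let $c,k_0,K$ be as in Theorem~\ref{thm:bits}. For large $K'$ we can choose integers $d'\leq\min\{d,u/K\}$ and $e'\leq\min\{e,u/K\}$, both at least $k_0$, with $3\log n\leq cd'e'=O(\log n)$. The resulting scheme meets the budgets and has $\Pr[X^n\notin G]\leq n^{-2}$. Flipping one bit changes the probability of a message by at most a factor $(1-p)/p$. Thus $X^n$ and all its $n$ neighbours lie in $G$ with probability $1-O(1/n)$, and the scheme is reliable.

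For the converse, note that an updater is also a decoder. Simulate the update that sets $X_i$ to $0$, and output $1$ if and only if the codeword would change. This takes at most $u$ probes.

On the event in the definition of reliability, this decoder is correct for every $i$. If $X_i=0$, the codeword is unchanged. If $X_i=1$, the old and new messages are both decoded correctly, so their codewords differ. Corollary~\ref{cor:threshold} therefore applies with $\min\{d,u\}$ in place of $d$, and gives $\min\{d,u\}\cdot e=\Omega(\log n)$. \hfill$\square$

\end{document}
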